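\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\Merge}{\textnormal{\textsc{Merge}}}

\begin{document}

\title{The Minimax Regret of Bandits with Graph-based Contexts,\\
for Every Graph and Every Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bandit problem of Fakcharoenphol and Prompak, contexts are vertices of a known graph, the best of $K$ arms depends on a hidden vertex label, and at most $f$ edges join different labels. We determine the minimax regret of this problem, up to logarithmic factors, on every graph and for every gap $\Delta$ between the best arm and the others. Let $\lambda_2\le\dots\le\lambda_n$ be the weights of a Gomory--Hu tree of the graph, and put $w_1=1$ and $w_k=\min\{k,\lfloor f/\lambda_k\rfloor\}$. The minimax regret over $T$ rounds is
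\[
\tilde\Theta\Big(\max_{k}\ \min\Big\{Kk/\Delta,\ \sqrt{KTw_k},\ T\Big\}\Big).
\]
With a constant gap, every exponent of $T$ between $0$ and $1/2$ occurs over a polynomial range of horizons. Our algorithm runs in polynomial time and does not know $\Delta$. It allows the contexts and the mean losses to be chosen adaptively, provided the best arm at each vertex stays fixed. In that setting we also determine all achievable trade-offs: for any learner, one choice of our parameters matches its worst-case regret, up to logarithmic factors, at all values of $f$ and $\Delta$ simultaneously.
\end{abstract}

\section{Introduction}

A service that knows the friendship graph of its users can expect neighbors to prefer the same item. On-line graph prediction~\cite{HPW05,HLP08,CGV09} measures the failure of this expectation by the \emph{cutsize} $f$, the number of edges whose ends carry different labels. When the label is revealed after each prediction, the number of mistakes can be bounded independently of the number of rounds.

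Fakcharoenphol and Prompak~\cite{FP23} introduced a bandit version in which labels are never revealed. Each label stands for a stochastic $K$-armed bandit, and in each of $T$ rounds the learner is shown a vertex and pulls an arm. On trees they obtain regret $\tilde O(T^{2/3}K^{1/3}f^{1/3})$. In their \emph{easy case}, where the best arm leads by a constant gap, they obtain $\tilde O(\sqrt{KTf})$. They handle other graphs by drawing a random spanning tree.

This leaves open what a gap is worth. Algorithms for adversarial losses~\cite{HPVP21,PHM23} reach $\tilde O(\sqrt{KTf})$ on trees with no gap at all. On the other hand, the two ingredients of the easy case, label prediction and a bandit with a gap, both cost at most a logarithm of $T$. It also leaves open what the graph is worth, because a spanning tree forgets how hard its vertices were to separate.

The two questions have a common answer. For a connected graph $G$ with $n$ vertices, let $\lambda_k$ be the least $\lambda\ge0$ such that $G$ has $k$ vertices, any two of which can be separated by deleting at most $\lambda$ edges. Then $\lambda_1=0$, and $\lambda_2\le\dots\le\lambda_n$ are the weights of a Gomory--Hu tree. Put $w_1=1$ and $w_k=\min\{k,\lfloor f/\lambda_k\rfloor\}$ for $k\geq2$, and define
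\begin{equation}\label{eq:psi}
\Psi(f,\Delta)=\max_{1\le k\le n}\ \min\Big\{\frac{Kk}{\Delta},\ \sqrt{KTw_k},\ T\Big\},
\end{equation}
where $Kk/0=\infty$. Informally, the graph offers $k$ places in which an exception can hide, and a cutsize of $f$ pays for about $w_k$ exceptions. The learner can inspect all the places at cost $Kk/\Delta$, or keep exploring at random at cost $\sqrt{KTw_k}$.

Write $R(\A;f,\Delta)$ for the worst pseudo-regret of a learner $\A$ over environments with cutsize at most $f$ and gap at least $\Delta$. These environments, defined in Section~\ref{sect:settings}, include those of~\cite{FP23}. Throughout, $\Lambda=\ln(8nKT^2)$, and $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. Our main result is as follows.

\begin{theorem}\label{thm:minimax}
Fix a connected graph $G$ and integers $K\ge2$, $T\ge1$ and $f\ge0$. There is a polynomial-time learner $\A$ such that
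\[
R(\A;f,\Delta)=O\big(\Lambda^3\,\Psi(f,\Delta)\big)\qquad\text{for all }\Delta\in[0,1/32].
\]
For each such $\Delta$, every learner has pseudo-regret $\Omega(\Psi(f,\Delta))$ on some instance of the model of~\cite{FP23} with cutsize at most $f$ and gap at least $\Delta$. With i.i.d.\ contexts from a known distribution, there is still a lower bound of $\Omega(\Psi(\lfloor f/2\rfloor,\Delta))$.
\end{theorem}

Section~\ref{sect:examples} works out three consequences. On large trees a gap is worth nothing, so the easy-case bound of~\cite{FP23} is optimal there. On some graphs the bounds obtained from a uniform spanning tree are of order $\sqrt{KTf}$, while the optimum is $\tilde O(\min\{K/\Delta,\sqrt{KT}\})$. On others the optimum at a constant gap is $\tilde\Theta((fT)^{\alpha})$, for any chosen $\alpha\in(0,1/2)$.

A learner need not aim at one value of $f$. It might, for example, accept more regret at large cutsizes in return for less at small ones. Our algorithm, \Merge, takes a sequence of exploration budgets called a \emph{schedule}, and schedules cover every such choice.

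\begin{theorem}\label{thm:complete}
Fix $G$, $K$ and $T$. For every learner $\A$ there is a schedule with which
\[
R(\Merge;f,\Delta)=O\big(\Lambda^3\,R(\A;f,\Delta)\big)\qquad\text{for all }f\ge0\text{ and all }\Delta\in[0,1/32].
\]
\end{theorem}

Like the algorithm of~\cite{FP23}, \Merge\ runs bandit subroutines on a hierarchy of vertex sets. It traverses the hierarchy in the opposite direction: it starts with small sets and pools them only when they fail to identify a best arm. The hierarchy comes from a random contraction process in which an edge becomes eligible only if its ends are sufficiently well connected.

Section~\ref{sect:prelim} defines the model and our subroutine. Section~\ref{sect:trees} presents the algorithm on trees, Section~\ref{sect:graphs} treats general graphs, and Section~\ref{sect:lower} proves the lower bounds. Earlier work is compared in Section~\ref{sect:related}.

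\section{Preliminaries}\label{sect:prelim}

\subsection{Settings}\label{sect:settings}

The learner knows $K$, $T$ and a connected undirected graph $G=(V,E)$ with $n\ge2$ vertices. Parallel edges are allowed. Before play begins, the environment fixes a labeling $y:V\to[K]$. An edge $uv$ is a \emph{cut edge} if $y(u)\ne y(v)$. A set of vertices is \emph{pure} if $y$ is constant on it.

In round $t$ the environment, which has seen the earlier rounds, chooses a context $x_t\in V$ and, for each arm $a$, a loss distribution on $[0,1]$ with mean $\mu_t(a)$. The learner sees $x_t$, pulls an arm $I_t$, and observes a loss $\ell_t$ drawn from that arm's distribution. The class $\Env(f,\Delta)$ consists of the environments with at most $f$ cut edges in which, in every round,
\[
\mu_t(a)\ge\mu_t(y(x_t))+\Delta\qquad\text{for all }a\ne y(x_t).
\]
Let $g_t=\mu_t(I_t)-\mu_t(y(x_t))\ge0$. The pseudo-regret is $\E\sum_t g_t$, and $R(\A;f,\Delta)$ is its supremum over $\Env(f,\Delta)$. It is nondecreasing in $f$ and nonincreasing in $\Delta$.

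An instance of~\cite{FP23} fits this description once each label is replaced by its best arm, which cannot increase the cutsize. Conversely, call an environment \emph{stationary} if its loss distributions depend only on $y(x_t)$ and the arm, and its contexts do not depend on the learner. Stationary environments are instances of~\cite{FP23}.

Besides $\Psi$, we use the following quantities for a budget $B>0$:
\[
W(\kappa)=\max\{w_k:\ k\in[n],\ k\ge\kappa\},\qquad
\Psi_B(f,\Delta)=\min\Big\{T,\ B+\frac{KT}{B}\,W\Big(\frac{B\Delta}{K}\Big)\Big\}.
\]
An empty maximum is $0$. Both $w_k$ and $W$ depend on $f$.

\begin{lemma}\label{lem:budget}
For every $B>0$ we have $\Psi_B(f,\Delta)\ge\Psi(f,\Delta)$. For $B=\min\{T,2\Psi(f,\Delta)\}$ we have $\Psi_B(f,\Delta)\le3\Psi(f,\Delta)$.
\end{lemma}
\begin{proof}
Write $\Psi=\Psi(f,\Delta)\le T$, and let $k$ attain the maximum in~\eqref{eq:psi}. If $k<B\Delta/K$, then $B>Kk/\Delta\ge\Psi$. Otherwise $W(B\Delta/K)\ge w_k$, and $B+KTw_k/B\ge\sqrt{KTw_k}\ge\Psi$.

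The second claim is clear if $2\Psi\ge T$. Otherwise $B=2\Psi$. Every $k\ge B\Delta/K$ then has $Kk/\Delta>\Psi$, and hence $\sqrt{KTw_k}\le\Psi$. Thus $\Psi_B\le2\Psi+\Psi/2$.
\end{proof}

\subsection{Exp4 on a tree}

Our subroutine, called a \emph{tracker}, is Exp4~\cite{ACFS02} with a Markov prior on a tree, as in~\cite{HPVP21,PHM23}. It is specified by a tree on a set $C\subseteq V$, a \emph{default arm} $b$ and a rate $\eta>0$.

Its experts are all labelings $z:C\to[K]$. To define the prior $\pi$, root the tree and give the root an imaginary parent labeled $b$. Each vertex copies its parent's label with probability $1-1/(nT^2)$, and otherwise takes one of the other labels uniformly. If $z$ cuts $s$ edges of the tree, then
\begin{equation}\label{eq:prior}
\ln\frac1{\pi(z)}\le(s+1)\Lambda,\qquad\text{and}\qquad \ln\frac1{\pi(z)}\le\frac{2}{T^2}\ \text{ if }z\equiv b.
\end{equation}
When given round $t$, the tracker pulls arm $a$ with probability $p_t(a)$ proportional to the weight of the experts with $z(x_t)=a$. It sets $\hat\ell_t(a)=\ell_t\mathbf 1\{I_t=a\}/p_t(a)$ and multiplies the weight of each $z$ by $\exp(-\eta\hat\ell_t(z(x_t)))$. Message passing on the tree computes $p_t$ in $O(nK)$ arithmetic operations.

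\begin{lemma}[\cite{ACFS02}]\label{lem:exp4}
Suppose $b$ and a labeling $z$ are determined when the tracker starts, and each round is assigned to it before it draws its arm. Let $\mathcal T$ be the set of its rounds. Conditionally on the history at its start,
\[
\E\sum_{t\in\mathcal T}\big(\mu_t(I_t)-\mu_t(z(x_t))\big)\le\frac1\eta\ln\frac1{\pi(z)}+\frac{\eta K}{2}\,\E|\mathcal T|.
\]
\end{lemma}
\begin{proof}
The exponential weights inequality for nonnegative losses gives, on every run,
\[
\sum_{t\in\mathcal T}\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(z(x_t))\big)\le\frac1\eta\ln\frac1{\pi(z)}+\frac\eta2\sum_{t\in\mathcal T}\sum_a p_t(a)\hat\ell_t(a)^2 .
\]
The conditional mean of $\hat\ell_t(a)$ is $\mu_t(a)$, and that of the innermost sum is at most $K$.
\end{proof}

A tracker with the correct default therefore pays essentially only for exploration, at rate $\eta K/2$ per round. A wrong default or a cut edge costs $\Lambda/\eta$ more.

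\section{An algorithm for trees and its analysis}\label{sect:trees}

In this section we are given a tree on $V$ whose edges are listed as $e_n,e_{n-1},\dots,e_2$. Let $\mathcal Q_r$ be the partition of $V$ into the $r$ subtrees formed by the edges $e_i$ with $i>r$. Section~\ref{sect:graphs} explains how to choose the tree and the list.

The idea is to give each small subtree a short trial, in which it tries to identify its best arm. A subtree that succeeds uses that arm as the default of a tracker. A few failures can be absorbed by trackers with arbitrary defaults. Subtrees that fail after that pass their contexts to a coarser level, where trials are fewer and longer.

We now give the details. Put $\Delta_j=2^{-j}/32$. A \emph{schedule} is a sequence of positive numbers with
\[
B_j\le B_{j+1}\le\min\{2B_j,T\}\qquad(j=0,1,\dots).
\]
Let $\kappa_j=B_j\Delta_j/K$, which is nonincreasing, and let $J\le\log_2T$ be the first index with $\kappa_J<1$. For $j<J$, the \emph{cells of level $j$} are the parts of $\mathcal Q_{r_j}$, where $r_j=\min\{n,\lfloor6\kappa_j\rfloor\}$. Level $J$ has the single cell $V$, and $r_J=1$. Equal sets at different levels count as different cells. Put
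\[
\eta_j=\frac{B_j}{KT},\qquad h_j=\frac{192\Lambda}{\Delta_j},\qquad U_j=\frac{h_j^2}{32\Lambda}=\frac{1152\Lambda}{\Delta_j^2}.
\]

A cell is \emph{on trial}, \emph{settled} or \emph{closed}. Initially the cell of level $J$ is settled with default arm $1$, and all other cells are on trial. Round $t$ goes to the cell of lowest level that contains $x_t$ and is not closed. On becoming settled, a cell of level $j$ starts a new tracker on its subtree, with rate $\eta_j$, and uses it from then on.

A cell of level $j$ on trial keeps a set $A$ of active arms, initially $[K]$. It also keeps numbers $L(1),\dots,L(K),Z,u$, initially zero, and a tracker with default arm $1$ and rate $\eta_j+\Delta_j/K$. It handles a round as follows.
\begin{enumerate}
\item Add $1/|A|$ to $u$ and toss a fair coin.
\item On heads, pull $I_t$ uniformly from $A$ and add $\ell_t$ to both $L(I_t)$ and $Z$. On tails, give the round to the tracker and subtract $\ell_t$ from $Z$.
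\item Remove from $A$ every arm $a$ with $L(a)\ge\min_{b\in A}L(b)+h_j$.
\item If $|A|=1$, the trial \emph{succeeds}. Otherwise, if $u\ge U_j$ or $Z\ge3Kh_j$, it \emph{fails}.
\end{enumerate}
After a success the cell is settled, with the remaining arm as its default. The first $\lfloor B_j^2/(KT)\rfloor$ cells of level $j$ that fail are settled with default arm $1$. Cells of that level that fail later are closed. This completes the description of \Merge.

\subsection{Analysis of a trial}

The test on $Z$ makes a trial cheap on every cell, pure or not.

\begin{lemma}\label{lem:trialcost}
The expected sum of $g_t$ over a trial of level $j$ is at most $4Kh_j$ plus twice the expected sum of $g_t$ over the rounds given to the trial's tracker.
\end{lemma}
\begin{proof}
Let $\sigma_t=1$ on heads and $\sigma_t=-1$ on tails. The coin is tossed after $x_t$ and $\mu_t$ are chosen, so the final value of $Z$ satisfies $\E Z=\E\sum_t\sigma_t\mu_t(I_t)=\E\sum_t\sigma_tg_t$. Hence $\E\sum_tg_t=\E Z+2\,\E\sum_{t:\sigma_t=-1}g_t$. The stopping rule ensures $Z\le3Kh_j+1\le4Kh_j$.
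\end{proof}

On a pure cell a success can be trusted, however small the gap is.

\begin{lemma}\label{lem:trial}
Let the gap be at least $\Delta\ge0$, and let $C$ be a pure cell of level $j<J$ with label $a^*$. With probability at least $1-2Ke^{-\Lambda}$, the trial of $C$ never removes $a^*$ and, if $\Delta\ge\Delta_j/2$, does not fail.
\end{lemma}
\begin{proof}
Write $h=h_j$ and $U=U_j$. Fix $a\ne a^*$, and consider the rounds of the trial at whose start both $a$ and $a^*$ are active. In such a round the increment of $L(a)-L(a^*)$ lies in $[-1,1]$. Its conditional mean is $(\mu_t(a)-\mu_t(a^*))/(2|A|)$, and its conditional variance is at most $1/|A|$.

Over these rounds write $L(a)-L(a^*)=D_a+M_a$, where $D_a\ge0$ is the sum of the conditional means. The martingale $M_a$ has increments bounded by $2$ and total conditional variance at most $U+1\le2U$. By Freedman's inequality~\cite{Fre75}, the probability that $|M_a|$ ever reaches $h/2$ is at most
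\[
2\exp\Big(-\frac{h^2}{16U+8h/3}\Big)\le2e^{-\Lambda}.
\]
A trial has at most $2KU$ rounds. By the maximal Azuma--Hoeffding inequality, the probability that the martingale part of $Z$ ever reaches $Kh$ is at most $\exp(-Kh^2/(4U))\le e^{-\Lambda}$. Assume that none of these events occurs.

For every active $a$ we have $L(a^*)-L(a)<h/2$, so $a^*$ is never removed. Up to and including the last round in which $a$ is active, $L(a)-L(a^*)<h+1$. Therefore $D_a\le2h$.

The tracker's mean loss in a round is at least $\mu_t(a^*)$. So the conditional mean of the increment of $Z$ is at most $\sum_{a\in A}(\mu_t(a)-\mu_t(a^*))/(2|A|)$. It follows that $Z<\sum_aD_a+Kh\le3Kh$ throughout.

Finally, let $\Delta\ge\Delta_j/2$, and suppose $a\neq a^*$ is active in a round that brings $u$ to at least $U$. Then $D_a\ge\Delta U/2\ge3h/2$, so $L(a)-L(a^*)>h$ and $a$ is removed in that round. The trial therefore succeeds.
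\end{proof}

\subsection{Analysis of pseudo-regret for trees}

Let $m_j$ be the number of cut edges of the tree that lie inside cells of level $j$, that is, the number of cut edges $e_r$ with $r>r_j$. Put
\[
H_j=B_j+\frac{KT}{B_j}\big(m_j+\mathbf 1\{j=J\}\big).
\]

\begin{theorem}\label{thm:tree}
Suppose $B_0\ge K$ and the gap is at least $\Delta\in[0,1/32]$. Let $j^*$ be the largest $j\le J$ with $\Delta_j\ge\Delta$. The pseudo-regret of \Merge\ is
\[
O\Big(\Lambda\sum_{j=0}^{J}H_{\min\{j,j^*\}}\Big).
\]
\end{theorem}

In particular, cut edges between different cells of level $j^*$ do not appear in the bound.

\begin{proof}
Write $j'=\min\{j,j^*\}$. Let $\Good$ be the event that the conclusion of Lemma~\ref{lem:trial} holds for every pure cell below level $J$. There are at most $nT$ such cells, so $\Pr(\Good)\ge1-1/T$.

\emph{The levels that are used.} If $j^*=J$, put $j^\dagger=J$. Otherwise let $m=m_{j^*}$, and let $X$ be the union of the impure cells of level $j^*$. There are at most $m$ of these cells. Since $\Delta>\Delta_{j^*}/2$, on $\Good$ no pure cell of level $j^*$ fails, and only contexts in $X$ reach higher levels. Hence at most $m$ cells fail at each level $j\ge j^*$.

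In this case let $j^\dagger$ be the first $j\in\{j^*,\dots,J\}$ with $m\le B_j^2/(KT)$, or $J$ if there is none. On $\Good$ no cell of level $j^\dagger$ is closed. The levels above $j^\dagger$ thus contribute at most $1$ to the pseudo-regret. For $j^*<j\le j^\dagger$ we have
\[
B_j\le2B_{j-1}<2\sqrt{KTm}\le H_{j^*}.
\]
In both cases, since the schedule is nondecreasing,
\begin{equation}\label{eq:level}
B_j+\frac{m_{j'}+\mathbf 1\{j'=J\}}{\eta_j}\le2H_{j'}\qquad\text{for all }j\le j^\dagger.
\end{equation}

\emph{The comparators.} For each cell $C$ of level $j\le j^\dagger$ we define a labeling $z_C$ of $C$. Let $s_C$ denote the number of tree edges it cuts. If $j\le j^*$, let $z_C$ be the restriction of $y$, and call $C$ \emph{marked} if it is impure or $j=J$.

If $j>j^*$, call $C$ marked if it meets $X$. For unmarked $C$, let $z_C$ be constant. A marked $C$ contains some number $q\geq 1$ of impure cells of level $j^*$. Delete $q-1$ edges of the subtree $C$ so that each component contains exactly one of them. In each component, give every vertex the $y$-label of the nearest vertex of that impure cell. The resulting $z_C$ agrees with $y$ on $C\cap X$. It can cut only the deleted edges and the cut edges inside the impure cells.

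At every level $j\le j^\dagger$, therefore, unmarked cells have $s_C=0$, and
\begin{equation}\label{eq:count}
\sum_{C\text{ marked}}(s_C+1)\le3m_{j'}+\mathbf 1\{j'=J\}.
\end{equation}
If $j^*<j^\dagger=J$, then $m>0$ and $X\neq\emptyset$. So the top cell is marked whenever $j^\dagger=J$.

Compare the tracker started by an unmarked cell after a success with the constant labeling given by its default. Compare every other tracker of a cell $C$ with $z_C$. These choices are determined when the trackers start. On $\Good$, each comparator agrees with $y$ on all contexts its tracker receives. Indeed, at levels up to $j^*$ a pure cell can succeed only with its own label. Above $j^*$ only contexts in $X$ arrive, so unmarked cells receive nothing.

Replacing $y$ by these comparators changes the trackers' total expected regret by at most $1$. By Lemma~\ref{lem:trialcost}, it remains to add the terms $4Kh_j$ and twice the bounds of Lemma~\ref{lem:exp4}.

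\emph{The cost of a level.} A level $j<J$ has at most $6B_j\Delta_j/K$ cells. Its terms $4Kh_j$ therefore sum to $O(\Lambda B_j)$. By~\eqref{eq:prior}, the prior terms of its trial trackers sum to at most
\[
\sum_C\frac{(s_C+1)\Lambda}{\eta_j+\Delta_j/K}\le\frac{\Lambda}{\eta_j}\sum_Cs_C+6\Lambda B_j.
\]
Each trial has at most $2KU_j$ rounds. So the exploration terms of all trackers of the level sum to at most
\[
\frac{\eta_jKT}{2}+r_j\Delta_jKU_j=O(\Lambda B_j).
\]
At level $J$ there are no trials, and the exploration term is at most $B_J/2$.

The prior terms of settled cells are of three kinds. A marked cell costs at most $(s_C+1)\Lambda/\eta_j$. Unmarked cells settled after a failure number at most $B_j^2/(KT)$ and cost $\Lambda/\eta_j$ each, which is at most $\Lambda B_j$ in all. Unmarked cells settled after a success number at most $T$ and cost $2/(T^2\eta_j)\le2/T$ each.

By~\eqref{eq:count} and~\eqref{eq:level}, level $j$ contributes $O(\Lambda H_{j'})$. Summing over $j\le j^\dagger$ proves the theorem.
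\end{proof}

\section{General graphs}\label{sect:graphs}

\subsection{Gomory--Hu trees}

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$. For distinct $u,v$, let $\lambda(u,v)$ be the least number of edges whose deletion separates them. We use the following classical result.

\begin{theorem}[\cite{GH61}]\label{thm:gh}
One can compute in polynomial time a weighted tree on $V$ with two properties. First, $\lambda(u,v)$ is the least weight on the tree path from $u$ to $v$. Second, if deleting a tree edge splits $V$ into $S$ and $V\setminus S$, then the weight of that edge is $|\partial S|$.
\end{theorem}

Deleting the tree edges of weight at most $\lambda$ leaves the classes of vertices with pairwise connectivity greater than $\lambda$. Hence the sorted weights are the numbers $\lambda_2,\dots,\lambda_n$ of the introduction.

\subsection{Random contraction method}

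The tree given to \Merge\ is a random spanning tree of $G$, drawn by a restricted form of Karger's contraction process~\cite{KS96}. Call an edge $uv$ \emph{$k$-heavy} if $\lambda(u,v)\ge\lambda_k$. Start with the partition $\mathcal Q_n$ into single vertices. For $r=n,n-1,\dots,2$, choose $e_r$ uniformly among the $\lceil r/6\rceil$-heavy edges that join different parts of $\mathcal Q_r$. Merge those two parts to obtain $\mathcal Q_{r-1}$. The process does not depend on $f$.

\begin{lemma}\label{lem:contract}
There is always an edge to choose. If $y$ has at most $f$ cut edges, then
\[
\Pr(e_r\text{ is a cut edge})\le\frac{8\,w_{\lceil r/6\rceil}}{r}.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil r/6\rceil$. If $k=1$, all edges are heavy, one is available because $G$ is connected, and the claimed bound exceeds $1$.

Let $k\ge2$. Fewer than $k-1$ edges of the Gomory--Hu tree have weight below $\lambda_k$. Deleting them splits $V$ into at most $k-1$ classes, within which connectivity is at least $\lambda_k$. An edge of $G$ that is not $k$-heavy lies in the cut of one of the deleted tree edges. So there are at most $(k-1)\lambda_k$ such edges.

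A part $S$ of $\mathcal Q_r$ with $|\partial S|<\lambda_k$ must be a union of classes, so there are at most $k-1$ such parts. The number of $k$-heavy edges between different parts is therefore at least
\[
\frac{(r-(k-1))\lambda_k}{2}-(k-1)\lambda_k\ge\frac{r\lambda_k}{4}>0,
\]
where we used $k-1<r/6$.

The ends of a cut edge are separated by deleting all cut edges, so their connectivity is at most $f$. If $f<\lambda_k$, no cut edge is $k$-heavy and the probability is zero. Otherwise the probability is at most $4f/(r\lambda_k)\le8\lfloor f/\lambda_k\rfloor/r$. It is also at most $1\le6k/r$.
\end{proof}

\subsection{The upper bounds}

For a given schedule, define
\[
\Gamma(f,\Delta)=\sup\big\{\Psi_{B_j}(f,\Delta_j):\ \Delta_j\ge\Delta\big\}.
\]

\begin{theorem}\label{thm:upper}
With the tree drawn as above, $R(\Merge;f,\Delta)=O(\Lambda^3\,\Gamma(f,\Delta))$ for every schedule, every $f\ge0$ and every $\Delta\in[0,1/32]$.
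\end{theorem}
\begin{proof}
We may assume $\Gamma(f,\Delta)<T$. This forces $B_0\ge K$, since otherwise $W(\kappa_0)\ge1$ and $\Psi_{B_0}(f,\Delta_0)=T$.

Every index $r$ with $r_j<r\le n$ has $\lceil r/6\rceil\ge\kappa_j$. The labeling is fixed before the tree is drawn, so Lemma~\ref{lem:contract} gives $\E\,m_j\le8W(\kappa_j)\ln n$. Also $W(\kappa_J)\ge w_1=1$. Hence $\E H_j=O(\Lambda\,\Gamma(f,\Delta))$ for all $j\le j^*$. Apply Theorem~\ref{thm:tree} conditionally on the tree, and use $J+1=O(\Lambda)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Take $B_j=\min\{T,2\Psi(f,\Delta_j)\}$. This is a schedule because $\Psi(f,\Delta_j)\le\Psi(f,\Delta_j/2)\le2\Psi(f,\Delta_j)$. By Lemma~\ref{lem:budget} and the monotonicity of $\Psi$, we have $\Gamma(f,\Delta)\le3\Psi(f,\Delta)$ for every $\Delta\in[0,1/32]$. Theorem~\ref{thm:upper} now gives the bound. The Gomory--Hu tree, the contraction and the trackers all take polynomial time.
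\end{proof}

\subsection{Examples}\label{sect:examples}

\emph{Trees.} Here $\lambda_k=1$ for $k\ge2$. For $1\le f<n$ we get $\Psi=\min\{Kn/\Delta,\sqrt{KTf},T\}$. The gap helps only when it is cheaper to learn every vertex separately.

\emph{A ladder.} Let $f\ge2$. Take two paths of length $f(f-1)$ and replace each of their edges by $f$ parallel edges. Join the paths by a single edge, or rung, at every $f$-th position, including both ends. The $f$ rungs form the only cut with at most $f$ edges. Thus $\lambda_2=f<\lambda_3$ and $\Psi=\Theta(\min\{K/\Delta,\sqrt{KT},T\})$.

Each rung has effective resistance at least $1/2$, as one sees by shorting the other rungs. A uniform spanning tree therefore contains at least $f/2$ rungs in expectation. Bounds based on its expected cutsize give no better than order $\sqrt{KTf}$.

\emph{A core with a periphery.} Fix $\beta>0$ and take a clique on $f+2$ vertices. For each $i\geq1$ with $\lceil i^\beta\rceil\le f$, add a vertex adjacent to $\lceil i^\beta\rceil$ vertices of the clique. Then $\lambda_{i+1}=\lceil i^\beta\rceil$ for these $i$, and the remaining $\lambda_k$ exceed $f$. Treat $K$, $\Delta>0$ and $\beta$ as constants. Balancing $k$ against $\sqrt{Tf/k^\beta}$ gives
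\[
\Psi=\Theta\big((fT)^{1/(2+\beta)}\big)\qquad\text{for }f^{1/(1+\beta)}\le T\le f^{2/\beta}.
\]

\section{Lower bounds}\label{sect:lower}

\subsection{Places to hide a better arm}

\begin{lemma}\label{lem:sets}
Let $1\le k\le n$.
\begin{enumerate}
\item[(a)] There are vertices $v_1,\dots,v_k$ and sets $S_1,\dots,S_k$ with $|\partial S_i|\le\lambda_k$, such that $S_i$ contains $v_i$ and none of $v_1,\dots,v_{i-1}$.
\item[(b)] There is a partition of $V$ into $k$ nonempty sets, at least $k/2$ of which have at most $2\lambda_k$ boundary edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Delete the $k-1$ lightest edges of the Gomory--Hu tree. The $k$ components, joined by the deleted edges, form a tree. Root it and list the components with ancestors first. For (a), take $v_i$ in the $i$-th component, and let $S_i$ be the union of that component and its descendants. For (b), at least half of the components have degree at most two. The boundary of a component lies in the union of the cuts of its incident tree edges.
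\end{proof}

For $0<\delta\le1/8$, the \emph{$\delta$-losses} of a labeling are the following Bernoulli losses. Arm $1$ has mean $1/2$ everywhere. An arm $a\ne1$ has mean $1/2-\delta$ at vertices labeled $a$, and mean $1/2+\delta$ elsewhere. The gap is $\delta$. The Kullback--Leibler divergence between the two possible distributions of arm $a$ is at most $4\delta^2/(1/4-\delta^2)\le18\delta^2$. Let $N_{v,a}$ count the pulls of arm $a$ at vertex $v$.

\begin{lemma}\label{lem:change}
Consider an initial segment of play in two stationary environments with $\delta$-losses and the same law of contexts. Suppose their labels agree at all vertices that can occur in this segment, except that $v$ has label $1$ in the first and label $a\neq1$ in the second. Suppose $v$ occurs at least $\tau\ge1/\delta^2$ times with probability at least $1/2$. If $\E N_{v,a}\le1/(600\delta^2)$ in the first environment, then the pseudo-regret incurred at $v$ in the second is at least $\delta\tau/8$.
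\end{lemma}
\begin{proof}
By the chain rule, the divergence from the first law of play to the second is at most $18/600$. By Pinsker's inequality, their total variation distance is at most $1/8$. Consider the event that $v$ occurs at least $\tau$ times and $N_{v,a}<\tau/2$. By Markov's inequality it has probability at least $1/2-1/300$ in the first environment, hence at least $1/4$ in the second. There it forces regret at least $\delta\tau/2$ at $v$.
\end{proof}

We also need an elementary bound. Present a single vertex, give one uniformly random arm loss $0$ everywhere, and give all other arms loss $1$. For $t\le K$, the learner misses that arm in round $t$ with probability at least $1-t/K$. Summing over $t\le\min\{K,T\}$ shows that, on one of these stationary environments in $\Env(0,1)$,
\begin{equation}\label{eq:trivial}
\E\sum_tg_t\ge\min\{K,T\}/4.
\end{equation}

The next lemma chooses the parameters for all the remaining constructions.

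\begin{lemma}\label{lem:tune}
Suppose $\Delta\le1/32$, $B\ge16K$ and $\Psi_B(f,\Delta)\ge32B$. Then there are $k\in[n]$ and $\delta\in[\Delta,1/16]$ such that
\begin{equation}\label{eq:tuned}
\frac{Kk}{\delta}=B\qquad\text{and}\qquad\frac{w_k\delta T}{k}\ge\frac{\Psi_B(f,\Delta)}{32}\ge B.
\end{equation}
In particular, $w_k\ge1$ and $T/(2k)\ge1/\delta^2$.
\end{lemma}
\begin{proof}
Write $W=W(B\Delta/K)$. We have $KTW/B\ge\Psi_B-B\ge\Psi_B/32$, so $W=w_{k'}>0$ for some $k'\ge B\Delta/K$. Put $k=\min\{k',\lfloor B/(16K)\rfloor\}$ and $\delta=Kk/B\le1/16$.

If $k=k'$, then $\delta\ge\Delta$ and $w_k\delta T/k=KTW/B$. Otherwise $\delta\ge1/32\ge\Delta$ and $w_k\ge\min\{k,W\}$, so $w_k\delta T/k\ge\min\{T/32,KTW/B\}$. This proves~\eqref{eq:tuned}, which implies $\delta^2T\ge Kk^2/w_k\ge2k$.
\end{proof}

\subsection{Stationary environments}

Fix a learner, and let $B,k,\delta$ be as in Lemma~\ref{lem:tune}.

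\begin{lemma}\label{lem:one}
Either the learner has pseudo-regret above $B/1200$ on a stationary environment in $\Env(0,\delta)$, or it has pseudo-regret at least $\delta T/(16k)$ on a stationary environment in $\Env(f,\delta)$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:sets}(a). Present $v_1,\dots,v_k$ in order, each for $\tau=\lfloor T/k\rfloor\geq T/(2k)$ rounds, and then stay at $v_k$. Use the $\delta$-losses of $y\equiv1$. If the pseudo-regret is at most $B/1200$, then some $i$ and some $a\ne1$ satisfy
\[
\E N_{v_i,a}\le\frac{B}{1200\,\delta k(K-1)}\le\frac1{600\delta^2}.
\]
Relabel $S_i$ with $a$. The cutsize is at most $\lambda_k\le f$, since $w_k\ge1$. Apply Lemma~\ref{lem:change} to the first $i\tau$ rounds.
\end{proof}

When $w_k\ge2$, we can hide several better arms. Put $w=\lfloor w_k/2\rfloor$ and $d=\lfloor k/(2w)\rfloor$, so that
\[
w\ge w_k/3,\qquad k/4\le wd\le k/2.
\]
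Take $wd$ of the sets with small boundary in Lemma~\ref{lem:sets}(b), and divide them into $w$ \emph{groups} of $d$ sets. Choose one vertex, called a \emph{terminal}, in each set.

A \emph{configuration} specifies for each group either that it is \emph{empty}, or a pair $(v,a)$ consisting of one of its terminals and an arm $a\ne1$. In the latter case the set containing $v$ is labeled $a$. All other vertices are labeled $1$. Every configuration has cutsize at most $2w\lambda_k\le f$.

\begin{lemma}\label{lem:many}
Suppose $w_k\ge2$. With i.i.d.\ contexts uniform on the terminals, the learner has pseudo-regret $\Omega(B)$ on the $\delta$-losses of some configuration.
\end{lemma}
\begin{proof}
Independently for each group, make it empty with probability $1/2$, and otherwise choose its pair uniformly. Let $\tau=\lfloor T/(wd)\rfloor\ge T/k$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So each terminal occurs at least $\tau$ times with that probability.

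Fix one group, condition on the others, and consider the environment in which this group is empty. If $\sum_{(v,a)}\E N_{v,a}\ge d(K-1)/(1200\delta^2)$, where the sum is over the group's pairs, then the pseudo-regret at its terminals is at least $d(K-1)/(1200\delta)$. Otherwise Lemma~\ref{lem:change} applies to at least half of its pairs. In either case the average pseudo-regret at the group's terminals is at least
\[
\min\Big\{\frac{d(K-1)}{2400\,\delta},\ \frac{\delta\tau}{32}\Big\}.
\]
Summing over the groups gives $\Omega(\min\{Kk/\delta,\ w_k\delta T/k\})=\Omega(B)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:minimax}]
Let $B=\Psi(f,\Delta)/32$. If $B<16K$, then~\eqref{eq:trivial} suffices. Otherwise Lemma~\ref{lem:budget} shows that Lemma~\ref{lem:tune} applies. Lemma~\ref{lem:one} gives pseudo-regret $\Omega(B)$ if $w_k=1$, and Lemma~\ref{lem:many} does so if $w_k\ge2$.

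For i.i.d.\ contexts, choose $B$, $k$ and $\delta$ in the same way for cutsize $\lfloor f/2\rfloor$. The bound~\eqref{eq:trivial} uses a single context, and so does Lemma~\ref{lem:one} when $k=1$. If $k\ge2$, then $2\lambda_k\le f$. Raising the cutsize to $f$ makes $w_k\ge2$ and preserves $w_k\delta T/k\ge B$. The proof of Lemma~\ref{lem:many} then gives $\Omega(B)$.
\end{proof}

\subsection{Every learner is matched by a schedule}

Lemma~\ref{lem:many} does not exclude a learner that explores little at first and explores more once it notices an exception. An adaptive environment defeats this plan. With no cut edges at all, it can imitate a random configuration exactly.

\begin{lemma}\label{lem:imitate}
Let $B,k,\delta$ be as in Lemma~\ref{lem:tune}, with $w_k\ge2$. If $R(\A;0,\delta)\le B/5000$, then $R(\A;f,\delta)\ge w_k\delta T/(40k)$.
\end{lemma}
\begin{proof}
Make each group nonempty with probability $1/16$, independently, and choose its pair uniformly. Use the $2\delta$-losses of this configuration. The posterior on configurations is a function of the past contexts, arms and losses, so an environment can compute it.

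\emph{Retire} a group permanently once its posterior probability of being nonempty exceeds $1/4$. In each round, draw a terminal uniformly. Present it if its group has not been retired. Otherwise present a fixed vertex outside the $wd$ chosen sets; such a vertex exists, and its label is always $1$. Let $P$ be the resulting joint law of the configuration and the play.

Now define an environment with $y\equiv1$ and the same rule for contexts. Its losses are Bernoulli, with the posterior predictive means of $P$. Thus arm $1$ has mean $1/2$, and each arm $a\ne1$ has mean
\[
\frac12+2\delta-4\delta\,P\big(y(x_t)=a\mid\text{past play},x_t\big)\ge\frac12+\delta.
\]
This environment belongs to $\Env(0,\delta)$. By induction on $t$, its play has exactly the same law as under $P$. Hence the total number $N$ of pulls of arms other than $1$ satisfies
\begin{equation}\label{eq:pulls}
\E_PN\le\frac{B}{5000\,\delta}.
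\end{equation}

Let $P_i$ be the law of play given that group $i$ is empty. Let $P_{i,v,a}$ be the law given that its pair is $(v,a)$. Conditioning on the other groups and using the chain rule gives
\[
\mathrm{KL}(P_i\,\|\,P_{i,v,a})\le72\delta^2\,\E_{P_i}N_{v,a}\le72\delta^2\cdot\tfrac{16}{15}\,\E_PN_{v,a}.
\]
There are $wd(K-1)\ge Kk/8$ triples $(i,v,a)$. By~\eqref{eq:pulls} and $B=Kk/\delta$, the average divergence is at most $72\cdot\frac{16}{15}\cdot\frac{8}{5000}<\frac18$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/4$.

The posterior probability that group $i$ is nonempty is a martingale under $P$, starting at $1/16$. So the group is retired with probability at most $1/4$ under $P$, and at most $4/15$ under $P_i$. On average over the triples, it is never retired under $P_{i,v,a}$ with probability at least $1-4/15-1/4>1/3$.

Until its group is retired, a terminal is presented with probability $1/(wd)$ in each round. The expected number of rounds with $y(x_t)\ne1$ is therefore at least
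\[
w\cdot\frac1{16}\cdot\frac13\cdot\frac{T}{wd}\ge\frac{w_kT}{72k}.
\]
Pulling arm $1$ in such a round costs $2\delta$. By~\eqref{eq:pulls} and~\eqref{eq:tuned}, the pseudo-regret under $P$ is at least
\[
\frac{w_k\delta T}{36k}-\frac{B}{2500}\ge\frac{w_k\delta T}{40k}.
\]
Some fixed configuration attains this bound, and its environment belongs to $\Env(f,\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Put $b_j=5000\,R(\A;0,\Delta_j)$. This sequence is nondecreasing, and it is positive by~\eqref{eq:trivial}. We first show that
\begin{equation}\label{eq:frontier}
\Psi_{b_j}(f,\Delta_j)=O\big(R(\A;f,\Delta_j)\big)\qquad\text{for all }f\text{ and }j.
\end{equation}
If $T<K$, this follows from~\eqref{eq:trivial}. If $\Psi_{b_j}(f,\Delta_j)<32b_j$, it follows from monotonicity in $f$. In the remaining case~\eqref{eq:trivial} gives $b_j\ge16K$, so Lemma~\ref{lem:tune} applies with $B=b_j$ and $\Delta=\Delta_j$. Moreover $R(\A;0,\delta)\le B/5000$. Now Lemma~\ref{lem:one} if $w_k=1$, or Lemma~\ref{lem:imitate} if $w_k\ge2$, gives pseudo-regret $\Omega(w_k\delta T/k)$. By~\eqref{eq:tuned}, this proves~\eqref{eq:frontier}.

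Define
\[
B_j=\min\Big\{T,\ \min_{i\le j}2^{j-i}b_i\Big\}.
\]
This is a schedule, because $(b_j)$ is nondecreasing. If $B_j=T$, then $\Psi_{B_j}(f,\Delta_j)=T\le b_j$. Otherwise $B_j=2^{j-i}b_i$ for some $i\le j$. Then $B_j\Delta_j=b_i\Delta_i$ and $b_i\le B_j\le b_j$, so
\[
\Psi_{B_j}(f,\Delta_j)\le b_j+\Psi_{b_i}(f,\Delta_i).
\]
In both cases, \eqref{eq:frontier} and monotonicity give $\Psi_{B_j}(f,\Delta_j)=O(R(\A;f,\Delta))$ whenever $\Delta\le\Delta_j$. Thus $\Gamma(f,\Delta)=O(R(\A;f,\Delta))$, and Theorem~\ref{thm:upper} completes the proof.
\end{proof}

\section{Related work}\label{sect:related}

Our results can be compared with contextual bandit algorithms that use a graph, with gap-dependent bounds for general policy classes, and with results on adapting to an unknown complexity.

\subsection{Comparison to other bandit algorithms on graphs}

The model and the easy case are due to Fakcharoenphol and Prompak~\cite{FP23}. We also use their observation that labels at vertices which never occur may be chosen freely. It underlies the comparators above level $j^*$ in Theorem~\ref{thm:tree}.

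For adversarial losses, Herbster, Pasteris, Vitale, and Pontil~\cite{HPVP21} give efficient algorithms whose regret, after tuning, is $\tilde O(\sqrt{KT(1+\phi)})$. Here $\phi$ is the expected cutsize of a uniform spanning tree. Pasteris, Hicks, and Mavroudis~\cite{PHM23} obtain $\tilde O((\rho+(f+1)/\rho)\sqrt{KT})$ for any chosen $\rho>0$, on a tree that is revealed on-line. These results do not need a fixed best arm at each vertex, and their fastest algorithms run in time polylogarithmic in the size of the graph per round. Their bounds do not improve with a gap. The ladder of Section~\ref{sect:examples} shows that the bound in terms of $\phi$ can also be loose by a factor of $\sqrt f$ without one.

\subsection{Comparison to other gap-dependent bounds and trade-offs}

Foster, Rakhlin, Simchi-Levi, and Xu~\cite{FRSX21} relate logarithmic regret for general classes to the star number when contexts are i.i.d., and to the eluder dimension when they are adversarial. The two parts of Lemma~\ref{lem:sets} supply an eluder sequence and a star, respectively. For cuts, however, a single dimension does not determine the regret. The maximizing $k$ in~\eqref{eq:psi} moves through the sequence $(\lambda_k)$ as $T$ and $\Delta$ vary.

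That a hidden change forces regret $\sqrt T$ even at a constant gap was shown for switching bandits by Garivier and Moulines~\cite{GM11}. Lemmas~\ref{lem:one} and~\ref{lem:many} use the same kind of change of measure. Related trade-offs without noise appear in apple tasting~\cite{HLL00} and in learning with both mistakes and abstentions~\cite{SZB10}.

Marinov and Zimmert~\cite{MZ21} prove the trade-off $B+KTS/B$ for $S$ switches against an adaptive adversary. On a long path $\Psi_B$ has this form, with $S$ replaced by $f$. Theorem~\ref{thm:complete} finds the trade-off for every graph, jointly in the cutsize and the gap.

Unlike Theorem~\ref{thm:minimax}, Theorem~\ref{thm:complete} relies on adaptive environments for its lower bound. Zhang~\cite{Zha26} shows that an unknown number of switches costs only logarithmic factors against an oblivious adversary. We do not determine the corresponding trade-off for oblivious environments on general graphs. For i.i.d.\ contexts, we determine the minimax regret only up to the factor of two in the cutsize stated in Theorem~\ref{thm:minimax}.

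\subsection{Other related works}

For label prediction, Cesa-Bianchi, Gentile, and Vitale~\cite{CGV09} give an optimal algorithm on trees. Cesa-Bianchi, Gentile, Vitale, and Zappella~\cite{CGVZ13} show that random spanning trees are nearly optimal when the adversary is limited by $\phi$ rather than by $f$. Fakcharoenphol and Kijsirikul~\cite{FK08} exploit connectivity through low-congestion routing. Clustering of bandits~\cite{GLZ14} and context-lumpable bandits~\cite{Lee23} limit the number of distinct reward distributions instead of the cutsize. We place no limit on that number.

Several of our tools are borrowed. The probability estimate in Lemma~\ref{lem:contract} follows the analysis of random contraction~\cite{KS96}. Saran and Vazirani~\cite{SV95} used the lightest edges of a Gomory--Hu tree to approximate minimum $k$-cuts. Randomized elimination under changing means appears in~\cite{AFM17}, and the test on $Z$ is in the spirit of regret balancing~\cite{APP20}.

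\end{document}
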